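# Joint Design and Estimation in Cluster-Based Randomized Experiments: Minimax Risk and Leave-One-Out Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster-based experiment involves two choices: how to correlate the clusters' assignments, and how to estimate the total effect. We optimize both, with a fixed marginal treatment probability $q$, when each arm's outcome vector ranges separately over an arbitrary bounded set. The answer is governed by the *leave-one-out error*: the smallest worst-case total squared error with which each cluster's outcome can be predicted from the others. When both quantities are maximized over subsets of the clusters, this error equals the minimax mean squared error over all nonadaptive designs and all estimators, up to factors depending only on $q$. Independent assignment with an unbiased adjusted estimator attains this order.

We also find the exact constant when a Poisson number of clusters have i.i.d. features and both arms belong to a common class of $[0,1]$-valued functions. The minimax variance per cluster among unbiased procedures converges to $\sigma^2/(q(1-q))$, where $\sigma^2$ is the limiting leave-one-out error per cluster. If the class is convex or takes finitely many values, neither bias nor outcome-adaptive assignment improves this limit.

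## 1 Introduction

Online platforms often randomize whole clusters of users in order to limit interference. The clusters differ from one another, and the platform knows something about how: it has their sizes, locations and histories. This knowledge can be used before the experiment, by correlating the assignments, or afterwards, by adjusting the estimator.

Candogan et al. (2024) study the first option. They fix the Horvitz–Thompson estimator, let each cluster's outcomes range over known intervals, and show that simple block designs nearly minimize the worst-case variance. In Section EC1 of their online appendix, they present this as a step toward optimizing the design and the regression adjustment together.

The joint problem has since been solved when every outcome lies in one common interval (Hull 2026, Sudijono et al. 2026). In an interval model, however, one cluster's outcome places no restriction on another's. Such restrictions are the reason to match clusters or to fit a regression. They may express smoothness, sparsity, monotonicity or a factor structure.

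This paper therefore asks: *for an arbitrary set of plausible outcomes, how accurate is the best combination of design and estimator, and how much of that accuracy requires correlated assignments?*

### 1.1 Our Contributions

**A characterization for arbitrary uncertainty sets.** Let each arm's outcomes range separately over any bounded set. Let $L^*$ be the largest leave-one-out error of a subset of the clusters, averaged over the two arms. For $q=1/2$ we prove

$$\frac{L^*}{16}\;\le\;\max_S V^{\rm JOINT}(S)\;\le\;\max_S V^{\rm IND}(S)\;\le\;24L^*.$$

Here $V^{\rm JOINT}(S)$ is the minimax risk on the cluster set $S$ over all nonadaptive designs and all estimators. The quantity $V^{\rm IND}(S)$ is the worst-case variance of an unbiased estimator under independent assignment. Corollary 4.2 covers every $q$, and Theorem 4.1 covers randomly enrolled clusters. No convexity or symmetry is assumed. Passing to subsets is necessary, because the comparison can fail on a single fixed set (Remark 4.1).

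**The exact first-order constant.** For clusters with i.i.d. features and a common bounded outcome class, independent assignment is asymptotically optimal among unbiased procedures, with variance $\sigma^2/(q(1-q))$ per cluster (Theorem 4.4). For convex or finite-valued classes, it is also optimal among biased and outcome-adaptive procedures. In those cases we show that the uncertainty set contains the vertices of a box that is, to first order, as hard as the whole set.

**Design cannot replace adjustment.** We bound $L^*$ by standard complexity measures (Proposition 5.1). For one convex set of nonnegative outcomes on $N$ clusters, every design has worst-case Horvitz–Thompson variance at least $N$, whereas independent assignment with adjustment has variance $O(\log N)$ (Example 5.1).

The main difficulty is the lower bound. The designer chooses which outcomes remain unobserved, and their sum may be easy to predict even when each one is not. We show that no design can arrange such cancellation once a random part of the market is left out of the experiment.

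### 1.2 Related Literature

**Optimal Design for a Fixed Estimator** Kallus (2018), Harshaw et al. (2024) and Candogan et al. (2024) optimize the assignment for an unadjusted estimator. Cytrynbaum (2026) proves limits on covariate balance in high dimensions. Our lower bounds allow any estimator.

**Joint Minimax Problems** Hull (2026) and Sudijono et al. (2026) find the exact minimax procedure for a common outcome interval. For that model their results are finer than ours. Aronow and Lopatto (2026) treat unbiased survey estimation with unit-specific intervals. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax rates under network interference. We are not aware of an earlier characterization for arbitrary uncertainty sets.

**Regression Adjustment** Unbiased adjustment by out-of-sample prediction is well established (Aronow and Middleton 2013, Wager et al. 2016, Wu and Gagnon-Bartsch 2018), and our estimator is of this kind. The closest conceptual precedent is Spiess (2025), who represents unbiased estimators as leave-one-out adjustments under standard fixed designs. We prove that prediction error also limits every correlated design and every biased estimator.

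**Efficiency Bounds** Armstrong (2022) shows that dependent and adaptive designs cannot improve on the optimized Hahn (1998) bound when outcomes are sampled i.i.d. Theorem 4.4 is an analogue for adversarial outcomes. Our finite-sample bounds remain informative when the first-order variance is zero.

## 2 Problem Formulation

A market has clusters $[N]=\{1,\dots,N\}$, with no interference between them. The treatment and control outcome vectors satisfy $y^1\in K^1$ and $y^0\in K^0$, where $K^1,K^0\subset\mathbb R^N$ are known, nonempty and bounded. We write $K_S$ for the projection of $K$ onto the coordinates in $S$. Without loss of generality $0<q\le 1/2$, and we put $q_1=q$ and $q_0=1-q$.

An experiment on $S\subseteq[N]$ observes only the clusters in $S$. Its target is their total effect,

$$\tau_S=\sum_{i\in S}(y^1_i-y^0_i).$$

A *procedure* consists of a random seed $\omega$, an assignment $Z(\omega)\in\{0,1\}^S$ with $\mathbb P[Z_i=1]=q$, and an estimator $\hat\tau\big(\omega,(y_i^{Z_i})_{i\in S}\big)$. All three may depend on $S$ and on the uncertainty sets. The joint minimax risk is

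$$V^{\rm JOINT}(S)=\inf_{\text{procedures}}\ \sup_{y^1\in K^1,\,y^0\in K^0}\mathbb E\big[(\hat\tau-\tau_S)^2\big].$$

We use three variants of this value.

- $V^{\rm UNB}(S)$ restricts to *unbiased* procedures, meaning that $\mathbb E\hat\tau=\tau_S$ for all $y^1,y^0\in\mathbb R^S$.
- $V^{\rm HT}(S)$ restricts further to the Horvitz–Thompson estimator. When the $K^a$ are boxes $\prod_i[0,w_{ia}]$, this is the problem of Candogan et al. (2024).
- $V^{\rm ADA}(S)$ allows *adaptive* procedures. These choose the next cluster and its arm using the outcomes seen so far. Each cluster is assigned once, and $\mathbb P[Z_i=1]=q$ for every admissible pair of outcome vectors.

Thus $V^{\rm ADA}\le V^{\rm JOINT}\le V^{\rm UNB}\le V^{\rm HT}$.

A *$p$-sample* of a set retains each element independently with probability $p$. For a set function $F$, we write $\overline F(p)=\mathbb E F(S)$, where $S$ is a $p$-sample of $[N]$.

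## 3 Independent Randomization with Leave-One-Out Adjustment

### 3.1 The Leave-One-Out Error

For a nonempty bounded $K\subset\mathbb R^S$, define

$$L(K)=\inf_{m}\ \sup_{y\in K}\ \sum_{i\in S}\big(y_i-m_i(y_{-i})\big)^2,\tag{1}$$

where each $m_i$ is an arbitrary function of the other coordinates. Put $L_a(S)=L(K^a_S)$, with $L_a(\emptyset)=0$, and

$$L^*=\max_{S\subseteq[N]}\frac{L_1(S)+L_0(S)}2 .$$

**Lemma 3.1.** *The infimum in (1) is attained, and*

$$L(K)=\sup_\pi\sum_{i\in S}\mathbb E_\pi\operatorname{Var}(y_i\mid y_{-i}),$$

*where $\pi$ ranges over finitely supported distributions on $K$.*

For the box $\prod_i[0,w_i]$, midpoint prediction and the uniform distribution on vertices give $L=\frac14\sum_i w_i^2$. This is the expression in Lemma 4.2 of Candogan et al. (2024).

### 3.2 The Experiment

Fix a training fraction $s\in(0,1)$. The procedure IND has three steps.

1. Treat each cluster in $S$ independently with probability $q$.
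2. For each arm $a$, let $T_a$ be an $s$-sample of the clusters assigned to $a$. For $i\in S\setminus T_a$, let $\hat y_i^a$ be the prediction of $y_i^a$ from $y^a_{T_a}$ made by a fixed optimal rule for $K^a_{T_a\cup\{i\}}$.
3. With $\rho_a=(1-s)q_a/(1-sq_a)$, report $\hat\tau=\hat\mu_1-\hat\mu_0$, where

$$\hat\mu_a=\sum_{i\in T_a}y_i^a+\sum_{i\in S\setminus T_a}\Big(\hat y^a_i+\frac{\mathbb 1[Z_i=a]}{\rho_a}(y_i^a-\hat y_i^a)\Big).$$

Let $V^{\rm IND}(S)$ denote its worst-case mean squared error.

**Lemma 3.2.** *IND is unbiased, and*

$$\sqrt{V^{\rm IND}(S)}\le\sum_{a\in\{0,1\}}\sqrt{c_a\,\mathbb E L_a(T_a)},\qquad c_a=\frac{(1-q_a)(1-sq_a)}{s(1-s)q_a^2}.$$

## 4 Performance Analysis

### 4.1 Approximation Ratio

Our first theorem concerns randomly enrolled clusters. The designer sees the enrolled set before choosing a procedure.

**Theorem 4.1.** *For all nonempty bounded $K^1,K^0$, all $p\in(0,1]$ and all $\theta,s\in(0,1)$,*

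$$\overline V^{\rm JOINT}(\theta p)\ \ge\ \frac{\theta(1-\theta)}2\sum_a(1-q_a)^2\,\overline L_a(p),\tag{2}$$

$$\overline V^{\rm IND}(p)\ \le\ \Big(\sum_a\sqrt{c_a\,\overline L_a(sq_ap)}\Big)^2.\tag{3}$$

The two bounds evaluate $\overline L_a$ at enrollment rates that differ by a constant factor. They match in order whenever such a change of rate alters $\overline L_a$ by at most a constant factor. Maximizing over subsets removes this qualification.

**Corollary 4.2.** *For all nonempty bounded $K^1,K^0$, with $s=1/2$,*

$$\frac{q^2}{4}L^*\ \le\ \max_SV^{\rm JOINT}(S)\ \le\ \max_SV^{\rm IND}(S)\ \le\ \frac{16}{q^2}L^*.$$

*For $q=1/2$, the last constant can be replaced by $24$.*

Consequently, over any family of markets that is closed under deleting clusters, independent assignment is minimax among nonadaptive designs up to a factor depending only on $q$. An example is the family of all markets with at most $N$ clusters whose outcomes follow a given bounded class of functions of their features.

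**Remark 4.1 (Subsets are needed).** Let $q=1/2$, let $N$ be even, and let $K^1=K^0=K$.

First take $K=\{y\in\{0,1\}^N:\sum_iy_i\in\{N/2,N/2+1\}\}$. Every point has at least $N/2$ neighbors in $K$, so the uniform distribution gives $L(K)\ge N/8$. Yet the estimator $0$ has risk at most $1$ on $[N]$.

Next take $K=\{y\in[0,1]^N:y_{2j-1}=y_{2j}\text{ for all }j\}$. Pair matching has zero risk on $[N]$. Under independent assignment, each pair falls into a single arm with probability $1/2$. Independent uniform $\{0,1\}$ values for each pair and arm then force every estimator to have risk at least $N/4$.

### 4.2 Asymptotic Optimality

For unbiased procedures we can sharpen the constant in (2).

**Theorem 4.3.** *Suppose that $K^1=K^0=K$, and write $\overline L$ for $\overline L_1=\overline L_0$. For $p\in(0,1]$ and $\theta\in(0,1/2]$,*

$$\overline V^{\rm UNB}(\theta p)\ \ge\ \frac{\theta\,\overline L(p)}{q(1-q)+120\sqrt\theta}.$$

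*The bound holds even if the worst case is taken only over $y^1=y^0\in K$.*

The bound therefore persists if effects are known to be small, constant or nonnegative, provided that unbiasedness is still required for all outcomes.

We now let the market grow. Let $\mathcal F$ be a nonempty class of $[0,1]$-valued functions on a feature space, and let $x_1,x_2,\dots$ be i.i.d. features. A market of $m$ clusters has

$$K^1=K^0=K(m):=\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}.$$

We assume that the quantities averaged below are measurable in the features. The sequence $\lambda_m=\mathbb E L(K(m))/m$ is nonincreasing (Section EC2.5), so we may define

$$\sigma^2=\lim_{m\to\infty}\lambda_m.$$

For each type of procedure, let $V_n$ be the expected value of $V([m])$ when $m$ is Poisson with mean $n$. Finally, measure the largest box in a set by

$$b(K)=\sup\Big\{\sum_ir_i^2:\ \prod_i\{c_i-r_i,\,c_i+r_i\}\subseteq K\text{ for some }c\text{ and }r\ge0\Big\}.$$

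**Theorem 4.4.** *In this model, run IND with $s=s_n$, where $s_n\to0$ and $ns_n\to\infty$.*

*(i) For every class $\mathcal F$, we have $V_n^{\rm UNB}\ge n\sigma^2/(q(1-q))$ for all $n$, and*

$$\lim_{n\to\infty}\frac{V_n^{\rm UNB}}n=\lim_{n\to\infty}\frac{V_n^{\rm IND}}n=\frac{\sigma^2}{q(1-q)}.$$

*(ii) Suppose that $\mathcal F$ is convex, or that its members take values in a fixed finite set. Then $V_n^{\rm JOINT}/n$ and $V_n^{\rm ADA}/n$ have the same limit, and $\sigma^2=\lim_m\mathbb E\,b(K(m))/m$.*

Suppose that the features are almost surely distinct and the only restriction is $0\le f(x)\le w(x)$. Then $\sigma^2=\mathbb E\,w(x)^2/4$, and the limit is the variance per cluster that Candogan et al. (2024) reach by blocking. Part (ii) says that every convex class reduces to such an interval model at first order.

## 5 Evaluating the Leave-One-Out Error

Throughout this section $K^1=K^0=K$. Put $b^*=\max_Sb(K_S)$.

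The *fat-shattering dimension* $\operatorname{fat}_t(K)$ is the largest size of a set $S$ with the following property: for some $c\in\mathbb R^S$ and every $\varepsilon\in\{\pm1\}^S$, some $y\in K$ satisfies $\varepsilon_i(y_i-c_i)\ge t$ on $S$. With independent uniform signs $\varepsilon_i$, also define

$$R(K)=\sup_{\|a\|_2\le1}\mathbb E\sup_{y\in K}\sum_i\varepsilon_ia_iy_i .$$

**Proposition 5.1.** *Let $K\subset\mathbb R^N$ be nonempty and bounded.*

*(i) We have $b^*\le L^*\le342\int_0^\infty t\operatorname{fat}_t(K)\,dt$ and $b^*\le\max_SV^{\rm ADA}(S)$.*

*(ii) If $K$ is convex, then $L^*\le171(1+\ln N)\,b^*$.*

*(iii) If $K\subseteq\{0,1\}^N$ has VC dimension $d$, then $d/4\le b^*\le L^*\le d$.*

*(iv) We have $L^*\le16R(K)^2$.*

The upper bound in (iii) is due to Haussler (1995). Together with Corollary 4.2, it shows that for binary outcomes the joint minimax risk, maximized over subsets, has the order of the VC dimension. This remains true with adaptive assignment. For convex sets, adaptivity can reduce the maximized risk by a factor of at most $O_q(1+\log N)$.

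**Example 5.1 (Design cannot replace adjustment).** Let $q=s=1/2$. Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix, and let $K$ be the convex hull of the $2N$ vectors $(\mathbf 1\pm h_j)/2$.

Put $z_i=2Z_i-1$. When $y^1=y^0=y$, the Horvitz–Thompson error is $2\sum_{i\in S}z_iy_i$. Since the columns are orthogonal, its square averages to $(\sum_{i\in S}z_i)^2+|S|$ over the $2N$ vectors. On the other hand, the sub-Gaussian maximal inequality gives $R(K)^2\le\frac12\ln(2N)$. Hence, for every $S$,

$$V^{\rm HT}(S)\ge|S|,\qquad V^{\rm IND}(S)\le192\ln(2N).$$

**Example 5.2 (Approximate smoothness).** Let the features have an atomless distribution on $[0,1]^k$, and let $0\le\Delta\le1$. Let $\mathcal F$ contain all $[0,1]$-valued functions with $|f(x)-f(x')|\le\Delta+\|x-x'\|$. This class is convex, and $K(m)\supseteq[0,\Delta]^m$ almost surely.

Any box in $K(m)$ has $r_i+r_j\le\Delta+\|x_i-x_j\|$ for $i\ne j$. Partition the feature space into finitely many cells of diameter at most $\eta$. In each cell, at most one cluster has $r_i>(\Delta+\eta)/2$. Letting $m\to\infty$ and then $\eta\to0$, Theorem 4.4(ii) gives $\sigma^2=\Delta^2/4$.

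## 6 Conclusion

For arbitrary bounded uncertainty sets on the two arms, joint optimization of a nonadaptive design and an estimator reduces to leave-one-out prediction. The reduction holds up to constants in the worst case over subsets of clusters. Under the conditions of Theorem 4.4 it is exact at first order. Correlation can still matter greatly on a particular set of clusters, or when the estimator is fixed.

We have not optimized the finite-sample constants, and we do not claim that the rule in (1) can be computed efficiently. We leave open whether the logarithm in Proposition 5.1(ii) is needed, and whether Theorem 4.4(ii) holds for every class.

## EC1 More on Related Literature

**Leave-One-Out Prediction** Problem (1) is the squared-loss form of the prediction problem of Haussler et al. (1994). Real-valued versions are studied by Bartlett and Long (1998) and Attias et al. (2023). Lemma 3.1 is a standard minimax argument, and Asilis et al. (2024) prove general compactness results of this kind. Proposition 5.1(i) follows the thresholding approach of this literature. Part (iv) is related to the fast rates of Srebro et al. (2010).

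**Subsets and Boxes** Maximizing over subsets parallels hereditary discrepancy (Lovász et al. 1986). Reduction to a hardest box parallels Donoho et al. (1990), who work in the Gaussian sequence model.

**Proof Techniques** Lower bounds for unbiased estimators from product priors go back to Godambe and Joshi (1965). Our priors have arbitrary dependence. Lemma EC2.2 is a version of a submatrix estimate of Rudelson and Vershynin (2007). Lemma EC2.3 adapts the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Sudijono et al. (2026) also use the van Trees inequality for bounded outcomes.

## EC2 Proofs

Given a finitely supported prior $\pi$, we use the notation

$$u_i=y_i-\mathbb E[y_i\mid y_{-i}],\qquad d_i=\|u_i\|^2,\qquad D=\sum_id_i,$$

with norms and inner products in $L^2(\pi)$. The residual $u_i$ is orthogonal to every function of $y_{-i}$, and $\langle y_i,u_i\rangle=d_i$. Different residuals need not be orthogonal.

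We also use the contraction principle (Ledoux and Talagrand 1991, proof of Theorem 4.12). For a bounded set $A\subset\mathbb R^N$ containing $0$, independent uniform signs $\varepsilon_i$, and a convex nondecreasing $\Psi$, it gives

$$\mathbb E\Psi\Big(\sup_{a\in A}\sum_i\varepsilon_i|a_i|\Big)\le\mathbb E\Psi\Big(\sup_{a\in A}\sum_i\varepsilon_ia_i\Big).$$

Let $\xi_i,\xi_i'$ be independent Bernoulli$(\theta)$ variables, and put $\zeta_i=\xi_i-\xi_i'$. The $\zeta_i$ are independent and symmetric, with variance $2\theta(1-\theta)$. Apply Jensen's inequality over $\xi'$, and then contraction conditionally on $(|\zeta_i|)_i$. For $k\in\{1,2\}$ this yields

$$\mathbb E\Big(\sup_{a\in A}\sum_i(\xi_i-\theta)|a_i|\Big)^k\le\mathbb E\Big(\sup_{a\in A}\sum_i\zeta_ia_i\Big)^k.\tag{EC-1}$$

### EC2.1 Proof of Lemma 3.1

Let $D^*$ be the stated supremum. Conditional means minimize expected squared error, so $L(K)\ge D^*$.

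Suppose that $K\subseteq[-B,B]^S$, and restrict predictions to $[-B,B]$. On a finite subset of $K$, only finitely many predictions matter. The expected loss is convex in them and linear in $\pi$. The minimax theorem therefore gives a rule with loss at most $D^*$ on that subset.

The space of all rules is compact in the product topology. For each $y\in K$, the rules with loss at most $D^*$ at $y$ form a closed set. These sets have the finite intersection property, so some rule belongs to all of them. $\square$

### EC2.2 Proof of Lemma 3.2

Fix $a$. The set $T=T_a$ is a $t$-sample of $S$, with $t=sq_a$. Given $T$, the indicators $\mathbb 1[Z_i=a]$ for $i\notin T$ are independent Bernoulli$(\rho_a)$ variables. Hence $\hat\mu_a$ is conditionally unbiased for every real outcome vector, and

$$\operatorname{Var}\hat\mu_a=\frac{1-\rho_a}{\rho_a}\,\mathbb E\sum_{i\in S\setminus T}f_i(T).$$

Here $f_i(T)$ is the squared error at coordinate $i$ of the optimal rule for $K^a_{T\cup\{i\}}$. It does not depend on whether $i\in T$. Thus, for $y^a\in K^a$,

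$$\mathbb E\sum_{i\in S\setminus T}f_i(T)=\frac{1-t}t\,\mathbb E\sum_{i\in T}f_i(T)\le\frac{1-t}t\,\mathbb EL_a(T).$$

Since $(1-\rho_a)/\rho_a=(1-q_a)/((1-s)q_a)$, we obtain $\operatorname{Var}\hat\mu_a\le c_a\mathbb EL_a(T)$. The triangle inequality for standard deviations finishes the proof. $\square$

### EC2.3 Proofs of Theorem 4.1 and Corollary 4.2

The key lemma says that a unit vector orthogonal to the residuals of randomly omitted clusters has limited total correlation with the remaining residuals. The vector may be chosen after seeing which clusters are omitted.

**Lemma EC2.1.** *Let $u_1,\dots,u_N$ lie in a Hilbert space, with $D=\sum_i\|u_i\|^2$. Define*

$$\Xi(S)=\sup\Big\{\sum_{i\in S}|\langle e,u_i\rangle|:\ \|e\|\le1,\ \langle e,u_j\rangle=0\text{ for all }j\notin S\Big\}.$$

*If $S$ is a $\theta$-sample of $[N]$, then $\mathbb E\,\Xi(S)^2\le2\theta D/(1-\theta)$.*

*Proof.* Put $\xi_i=\mathbb 1[i\in S]$. Every feasible $e$ satisfies

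$$(1-\theta)\sum_{i\in S}|\langle e,u_i\rangle|=\sum_{i=1}^N(\xi_i-\theta)|\langle e,u_i\rangle|.$$

Bound the right side by its supremum over the whole unit ball, which does not depend on $S$. By (EC-1),

$$(1-\theta)^2\,\mathbb E\,\Xi(S)^2\le\mathbb E\Big\|\sum_i\zeta_iu_i\Big\|^2=2\theta(1-\theta)D.\qquad\square$$

*Proof of (2).* A $\theta p$-sample is a $\theta$-sample of a $p$-sample. By conditioning on the latter, it suffices to treat $p=1$.

Draw $y^1$ and $y^0$ independently from finitely supported priors $\pi_1$ on $K^1$ and $\pi_0$ on $K^0$. Define $u_i^a$, $d_i^a$, $D_a$ and $\Xi_a$ from $\pi_a$. For each $S$, fix any procedure with finite risk.

Given $(S,\omega)$, regard the error $e=\hat\tau-\tau_S$ as an element of $L^2(\pi_1\otimes\pi_0)$. Let $e_a$ be its projection onto the mean-zero functions of $y^a$. These two subspaces are orthogonal, so

$$\|e\|^2\ge\|e_1\|^2+\|e_0\|^2,\qquad\langle e_a,u_i^a\rangle=\langle e,u_i^a\rangle.$$

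The residual $u_i^a$ has conditional mean zero given $(y^a_{-i},y^{1-a})$. This has two consequences.

- If $i\notin S$, then $e$ does not involve $y_i^a$, so $\langle e_a,u_i^a\rangle=0$.
- If $i\in S$ and $Z_i\ne a$, then $y_i^a$ enters $e$ only through $\tau_S$, with coefficient $\pm1$. Hence $|\langle e_a,u_i^a\rangle|=d_i^a$.

Therefore, for every realized assignment,

$$\sum_{i\in S}\mathbb 1[Z_i\ne a]\,d_i^a\le\Xi_a(S)\,\|e_a\|.$$

Average over $(S,\omega)$, and apply the Cauchy–Schwarz inequality and Lemma EC2.1:

$$\big(\theta(1-q_a)D_a\big)^2\le\frac{2\theta D_a}{1-\theta}\,\mathbb E\|e_a\|^2.$$

It follows that

$$\mathbb E\|e\|^2\ge\frac{\theta(1-\theta)}2\sum_a(1-q_a)^2D_a.$$

The left side is at most the expected worst-case risk of the chosen procedures. Take the infimum over procedures and the supremum over priors, using Lemma 3.1. $\square$

*Proof of (3).* If $S$ is a $p$-sample of $[N]$, then $T_a$ is an $sq_ap$-sample of $[N]$. Apply Minkowski's inequality over $S$ to Lemma 3.2. $\square$

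*Proof of Corollary 4.2.* For the lower bound, apply (2) with $p=1$ and $\theta=1/2$ to a submarket attaining $L^*$. Then use $1-q_a\ge q$.

For the upper bound, Lemma 3.2 gives $V^{\rm IND}(S)\le2\sum_ac_a\mathbb EL_a(T_a)$. We have $c_a\le4(1-q_a)/q^2$ and $L_a\le2L^*$, which gives $16L^*/q^2$. When $q=1/2$, we have $c_0=c_1=6$, and $T_0$ and $T_1$ have the same law. The bound becomes $12\,\mathbb E[L_0(T_1)+L_1(T_1)]\le24L^*$. $\square$

### EC2.4 Proof of Theorem 4.3

For a matrix $A$, let $\|A\|_\square$ be the maximum of $x^{\mathrm T}Ax'$ over vectors with entries in $[-1,1]$.

**Lemma EC2.2.** *If $G$ is a square matrix and $S$ is a $\rho$-sample of its indices, then*

$$\mathbb E\max_{x\in[-1,1]^S}\sum_{i\ne j\in S}G_{ij}x_ix_j\le20\rho^{3/2}\|G\|_\square.$$

*Proof.* Let $c(A)$ be the sum of the Euclidean norms of the columns of $A$. Khintchine's inequality $\|v\|_2\le\sqrt2\,\mathbb E|\sum_i\varepsilon_iv_i|$ (Szarek 1976) gives $c(A)\le\sqrt2\|A\|_\square$.

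Let $A'$ consist of a $\rho$-sample of the rows of $A$. Since $\|A\|_\square=\max_x\sum_i|(Ax)_i|$, inequality (EC-1) gives

$$\mathbb E\|A'\|_\square\le\rho\|A\|_\square+\sum_j\mathbb E\Big|\sum_i\zeta_iA_{ij}\Big|\le\rho\|A\|_\square+\sqrt{2\rho}\,c(A).\tag{EC-2}$$

In particular $\mathbb E\|A'\|_\square\le3\sqrt\rho\,\|A\|_\square$, and the same bound holds for sampling columns.

Fix an index set $I$, and put $A=G_{I,\,S\setminus I}$. Then $\mathbb E\|A\|_\square\le3\sqrt\rho\,\|G\|_\square$ and $\mathbb E\,c(A)\le\sqrt2\rho\|G\|_\square$. The set $S\cap I$ is independent of $A$, so (EC-2) yields

$$\mathbb E\|G_{S\cap I,\,S\setminus I}\|_\square\le5\rho^{3/2}\|G\|_\square.$$

Finally, if $I$ is a uniformly random subset, then

$$\sum_{i\ne j\in S}G_{ij}x_ix_j=4\,\mathbb E_I\sum_{i\in S\cap I,\ j\in S\setminus I}G_{ij}x_ix_j.$$

Combining the last two displays proves the lemma. $\square$

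*Proof of Theorem 4.3.* As before, we may take $p=1$. Let $y^1=y^0=y$ be drawn from a finitely supported prior on $K$. For each $S$, fix an unbiased procedure with finite risk on the support of this prior. Given $(S,\omega)$, its error is $e(y)=\hat\tau(\omega,y_S)$.

**Step One: an identity from unbiasedness.** Fix $S$ and $i\in S$. Let $y^{(i)}$ be $y$ with coordinate $i$ replaced by $0$. The outcome pair $(y^1,y^0)=(y,y^{(i)})$ has total effect $y_i$, so

$$\mathbb E_\omega\big[Z_i\,\hat\tau(\omega,y_S)\big]+\mathbb E_\omega\big[(1-Z_i)\,\hat\tau(\omega,y^{(i)}_S)\big]=y_i.$$

The second term is a function of $y_{-i}$. Taking inner products with $u_i$ gives $\mathbb E_\omega[Z_i\langle e,u_i\rangle]=d_i$. Unbiasedness at $(y,y)$ gives $\mathbb E_\omega e=0$. Hence

$$\mathbb E_\omega\big[(Z_i-q)\langle e,u_i\rangle\big]=d_i.\tag{EC-3}$$

**Step Two: a test function.** Generate $S$ as a $2\theta$-sample of a $\frac12$-sample $H$ of $[N]$. For $i\in H$, let $v_i$ be the projection of $u_i$ onto the orthogonal complement of $\{u_j:j\notin H\}$. Let $G$ be the Gram matrix of the $v_i$. Then

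$$\|G\|_\square=\max_{x\in[-1,1]^H}\Big\|\sum_ix_iv_i\Big\|^2=\Xi(H)^2,$$

so $\mathbb E\|G\|_\square\le2D$ by Lemma EC2.1.

Put $h=\sum_{i\in S}(Z_i-q)v_i$. The error $e$ is orthogonal to $u_j$ for every $j\notin S$, so $\langle e,v_i\rangle=\langle e,u_i\rangle$. By (EC-3), $\mathbb E\langle e,h\rangle=\theta D$.

Expand $\|h\|^2$ into diagonal and off-diagonal terms. Using $\|v_i\|^2\le d_i$ and Lemma EC2.2,

$$\mathbb E\|h\|^2\le q(1-q)\theta D+40(2\theta)^{3/2}D\le\theta D\big(q(1-q)+120\sqrt\theta\big).$$

The Cauchy–Schwarz inequality now gives $\mathbb E\|e\|^2\ge\theta D/(q(1-q)+120\sqrt\theta)$. Optimize over procedures and priors. $\square$

### EC2.5 Proof of Theorem 4.4(i)

Deleting coordinates from the conditioning cannot decrease an expected conditional variance. Thus $L(K_S)\ge\sum_{i\in S}d_i$ for every prior on $K$. Averaging over the $m$-subsets of $[M]$ gives $\lambda_m\ge\lambda_M$ for $m\le M$.

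For $m$ Poisson with mean $n$, put

$$\ell(n)=\frac{\mathbb E[m\lambda_m]}n=\mathbb E\lambda_{m+1}.$$

Then $\ell(n)\ge\sigma^2$ and $\ell(n)\to\sigma^2$.

A Poisson market of mean $n$ is a $\theta$-sample of a Poisson market of mean $n/\theta$. Applying Theorem 4.3 conditionally on the larger market gives

$$\frac{V_n^{\rm UNB}}n\ge\frac{\ell(n/\theta)}{q(1-q)+120\sqrt\theta}.$$

Letting $\theta\to0$ proves the lower bound for every $n$.

For the upper bound, Lemma 3.2 and Minkowski's inequality give

$$\frac{V_n^{\rm IND}}n\le\frac1{1-s_n}\Big(\sum_a\sqrt{\frac{1-q_a}{q_a}\,\ell(s_nq_an)}\Big)^2\longrightarrow\frac{\sigma^2}{q(1-q)}.$$

Since $V_n^{\rm UNB}\le V_n^{\rm IND}$, both limits follow. $\square$

### EC2.6 Proof of Theorem 4.4(ii)

We first record an *orthant property*. Suppose that, for every sign vector $\varepsilon$, a convex set contains a point with $\varepsilon_i(y_i-c_i)\ge r_i$ for all $i$. Then it contains $\prod_i[c_i-r_i,c_i+r_i]$. Indeed, for any vector $a$, one of these points satisfies $\langle a,y-c\rangle\ge\sum_i|a_i|r_i$. So no hyperplane separates a point of the box from their convex hull.

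**Lemma EC2.3.** *Under either hypothesis of part (ii), $\mathbb E\,b(K(m))\ge m\sigma^2$ for every $m$.*

*Proof.* Fix $M>m$, the features $x_1,\dots,x_M$, and a finitely supported prior on $K=K(M)$. Divide $[0,1]$ into $B$ intervals of equal length, called bins. In the finite-valued case, take $B$ large enough that each bin contains at most one possible value. Let $\tilde y_i$ be the bin containing $y_i$.

**Step One: conditioning.** Order the clusters uniformly at random as $i_1,\dots,i_M$. Let $h_k$ be the conditional entropy of $\tilde y_{i_{k+1}}$ given the exact values $y_{i_1},\dots,y_{i_k}$, averaged over the order. This sequence is nonincreasing and lies in $[0,\ln B]$.

Choose $k$ uniformly from $\{0,\dots,M-m\}$. Let $P$ be the first $k$ clusters and $S$ the next $m$. Under the conditional law given $(P,S,y_P)$, define the sum of mutual informations

$$\mathcal I=\sum_{i\in S}I(\tilde y_i;\,y_{S\setminus\{i\}}).$$

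By symmetry and telescoping,

$$\mathbb E\,\mathcal I=m\,\mathbb E[h_k-h_{k+m-1}]\le\frac{m^2\ln B}{M-m+1}.\tag{EC-4}$$

**Step Two: finding a box.** Condition on $(P,S,y_P)$, and suppose that $\mathcal I<B^{-2m}$. Call a bin *heavy* for $i$ if it has conditional probability at least $B^{-2}$. Let $g_i$ be the distance between the lowest and highest heavy bins, which is zero if they coincide or are adjacent.

The heavy bins lie in an interval of length at most $g_i+2/B$. The other bins have total probability at most $1/B$. Therefore

$$\operatorname{Var}(y_i\mid y_P)\le\Big(\frac{g_i}2+\frac1B\Big)^2+\frac1B\le\frac{g_i^2}4+\frac3B.$$

Let $J=\{i\in S:g_i>0\}$, and let $Q$ be the product of the conditional marginals of $\tilde y_i$ for $i\in J$. By the chain rule for entropy,

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\tilde y_J\mid y_{S\setminus J})\,\big\|\,Q\big)=\sum_{i\in J}H(\tilde y_i)-H(\tilde y_J\mid y_{S\setminus J})\le\mathcal I.$$

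Hence this divergence is less than $B^{-2m}$ at some value $v$ of $y_{S\setminus J}$.

Each pattern of heavy bins has $Q$-probability at least $B^{-2m}$. A law that omits such a pattern has divergence at least $-\ln(1-B^{-2m})\ge B^{-2m}$. So every heavy pattern occurs in the section $\{y\in K_S:y_{S\setminus J}=v\}$.

In the convex case, apply the orthant property to this section. In the finite-valued case, the extreme heavy patterns are already the vertices of a box. In both cases,

$$b(K_S)\ge\sum_{i\in S}\frac{g_i^2}4\ge\sum_{i\in S}\operatorname{Var}(y_i\mid y_P)-\frac{3m}B.$$

**Step Three: averaging.** The set $S$ is a uniform $m$-subset of $[M]$. The sum of conditional variances is at most $m$, and its mean is at least $mD/M$. Markov's inequality and (EC-4) give

$$\mathbb E\,b(K_S)\ge\frac mMD-\frac{3m}B-\frac{m^3B^{2m}\ln B}{M-m+1}.$$

Take the supremum over priors, and average over the features. The left side becomes $\mathbb E\,b(K(m))$, and the first term on the right becomes $m\lambda_M$. Let $M\to\infty$ and then $B\to\infty$. $\square$

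**Lemma EC2.4.** *If $K^1=K^0=K\subseteq[0,1]^m$, then*

$$V^{\rm ADA}([m])\ge\frac{b(K)}{q(1-q)}-C_q\,m^{7/8},$$

*where $C_q$ depends only on $q$.*

*Proof.* Fix a box with vertices in $K$, center $c$ and radii $r_i\le1/2$. Put

$$\beta=q(1-q),\qquad W=\frac1\beta\sum_ir_i^2,\qquad\delta=\beta m^{-1/4}.$$

We may assume that $W>0$. Draw $t\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi t/2\delta)$, whose Fisher information is less than $10/\delta^2$. Draw independent uniform variables $U_i\in[-1,1]$, and set

$$y_i^a=c_i+r_i\operatorname{sign}(t\kappa_{ia}-U_i),\qquad\kappa_{i1}=\frac{r_i}q,\quad\kappa_{i0}=-\frac{r_i}{1-q}.$$

Both outcome vectors lie in $K$ almost surely. Given $t$, the sign has mean $t\kappa_{ia}$, and $|t\kappa_{ia}|\le\alpha:=m^{-1/4}/2$. The two signs of cluster $i$ differ with probability $|t|r_i/(2\beta)$. Thus

$$\mathbb E[\tau\mid t]=tW,\qquad\operatorname{Var}(\tau\mid t)\le\delta W.$$

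Consider any adaptive procedure. It observes each cluster once, so its likelihood is a product of the observed sign probabilities and a factor free of $t$. The score is a sum of martingale differences. The Fisher information is therefore

$$\sum_{i,a}q_a\frac{\kappa_{ia}^2}{1-t^2\kappa_{ia}^2}\le\frac W{1-\alpha^2}.$$

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error for $t$ from below by the reciprocal of the sum of the expected data information and the prior information. Hence

$$\mathbb E(\hat\tau-tW)^2\ge\frac{W^2}{W/(1-\alpha^2)+10/\delta^2}\ge W-\alpha^2W-\frac{10}{\delta^2}.$$

Since $W\le m/(4\beta)$, the right side is $W-O_q(\sqrt m)$. Also $\mathbb E(\tau-tW)^2\le m^{3/4}/4$. The triangle inequality in $L^2$ gives $\mathbb E(\hat\tau-\tau)^2\ge W-O_q(m^{7/8})$. Take the supremum over boxes. $\square$

*Proof of Theorem 4.4(ii).* The two lemmas and Jensen's inequality give

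$$V_n^{\rm ADA}\ge\frac{n\sigma^2}{q(1-q)}-C_q\,n^{7/8}.$$

Part (i) supplies the matching upper bound. Finally, the uniform prior on the vertices of a box shows that $b(K)\le L(K)$. Hence $\sigma^2\le\mathbb E\,b(K(m))/m\le\lambda_m$, which proves the last assertion. $\square$

### EC2.7 Proof of Proposition 5.1

We use the following result of Haussler (1995). If a random binary vector $X$ is supported on a class of VC dimension $d$, then $\sum_i\mathbb E\operatorname{Var}(X_i\mid X_{-i})\le d$.

**Part (i).** The inequality $b^*\le L^*$ follows from $b(K)\le L(K)$. For the adaptive bound, draw the two arms independently and uniformly from the vertices of a box in $K_S$. Any adaptive procedure leaves one independent sign unobserved in every cluster. The posterior variance of $\tau_S$ is then $\sum_ir_i^2$.

For the integral bound, fix a prior on any projection of $K$. Let $y_i'$ be a conditionally independent copy of $y_i$ given $y_{-i}$, and put $g_i=|y_i-y_i'|$. Then $D=\frac12\sum_i\mathbb Eg_i^2$.

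Fix $t>0$. Place thresholds at $\phi+4t\mathbb Z$, with $\phi$ uniform on $[0,4t)$, and condition on $\phi$. The cell of a threshold $h$ is $[h-2t,h+2t)$. A value in this cell is *high* if it is at least $h+t/4$, *low* if it is at most $h-t/4$, and *undecided* otherwise. Its *type* records its cell and whether it is undecided. Let $X_i$ indicate that $y_i$ is high.

Given all types, $X$ is supported on a class of VC dimension at most $\operatorname{fat}_{t/4}(K)$. Haussler's result, followed by further conditioning, gives

$$\sum_i\mathbb E\operatorname{Var}\big(X_i\mid y_{-i},\operatorname{type}(y_i)\big)\le\operatorname{fat}_{t/4}(K).$$

Given $y_{-i}$, let $p_h^+$ and $p_h^-$ be the probabilities that $y_i$ is high or low in cell $h$. The $i$th summand is the mean of

$$\sum_h\frac{p_h^+p_h^-}{p_h^++p_h^-}\ \ge\ \sum_hp_h^+p_h^-,$$

with $0/0=0$. The right side is half the probability that $y_i$ and $y_i'$ share a cell, with one high and the other low.

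If $t\le g_i<2t$, this event occurs whenever a threshold lies between the two values at distance at least $t/4$ from each. That has probability at least $1/8$ over $\phi$. Therefore

$$\sum_i\mathbb P[t\le g_i<2t]\le16\operatorname{fat}_{t/4}(K).$$

Multiply by $t$ and integrate, using $\int_{g/2}^gt\,dt=3g^2/8$. This gives

$$D\le\frac{64}3\int_0^\infty t\operatorname{fat}_{t/4}(K)\,dt\le342\int_0^\infty t\operatorname{fat}_t(K)\,dt.$$

**Part (ii).** By the orthant property, $t^2\operatorname{fat}_t(K)\le b^*$. Thus $\operatorname{fat}_t(K)\le\min\{N,b^*/t^2\}$, and it vanishes for $t>\sqrt{b^*}$. The integral in (i) is at most $b^*(1+\ln N)/2$.

**Part (iii).** A shattered set gives $b^*\ge d/4$. Haussler's result and Lemma 3.1 give $L^*\le d$.

**Part (iv).** Fix a prior on $K_S$. Let $A$ be a $\frac12$-sample of $S$, and split $S\setminus A$ into $A_+$ and $A_-$ according to independent uniform signs $\varepsilon_i$. Put $a_i=y_i-\mathbb E[y_i\mid y_A]$, which vanishes on $A$. Each index is equally likely to be inside or outside $A$, so

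$$\mathbb E\|a\|_2^2=\mathbb E\sum_{i\in A}\operatorname{Var}(y_i\mid y_{A\setminus\{i\}})\le L^*.$$

Let $y'$ be a conditionally independent copy of $y$ given the partition and $y_{A\cup A_+}$. The signs are independent of $(A,y)$, so $\mathbb E\sum_i\varepsilon_ia_iy_i=0$. Consequently,

$$\mathbb E\sum_i\varepsilon_ia_iy_i'=\mathbb E\sum_{i\in A_-}a_i(y_i-y_i')=\mathbb E\sum_{i\in A_-}\operatorname{Var}(y_i\mid y_{A\cup A_+})\ge\frac D4.$$

Since $y'\in K_S$, the left side is at most $R(K)\,\mathbb E\|a\|_2\le R(K)\sqrt{L^*}$. Taking the supremum over $S$ and the prior gives $L^*/4\le R(K)\sqrt{L^*}$. $\square$

## References

Armstrong, T. B. (2022), 'Asymptotic efficiency bounds for a class of experimental designs', arXiv:2205.02726.

Aronow, P. M. and Lopatto, P. (2026), 'Minimax unbiased estimation for finite populations with bounded outcomes', arXiv:2605.20572.

Aronow, P. M. and Middleton, J. A. (2013), 'A class of unbiased estimators of the average treatment effect in randomized experiments', *Journal of Causal Inference* **1**(1), 135–154.

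Asilis, J., Devic, S., Dughmi, S., Sharan, V. and Teng, S.-H. (2024), 'Transductive learning is compact', *NeurIPS*.

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023), 'Optimal learners for realizable regression: PAC learning and online learning', *NeurIPS*.

Bartlett, P. L. and Long, P. M. (1998), 'Prediction, learning, uniform convergence, and scale-sensitive dimensions', *Journal of Computer and System Sciences* **56**(2), 174–190.

Candogan, O., Chen, C. and Niazadeh, R. (2024), 'Correlated cluster-based randomized experiments: Robust variance minimization', *Management Science* **70**(6), 4069–4086, with online appendix.

Cytrynbaum, M. (2026), 'The limits of experimental design: Covariate balance beyond low dimension', arXiv:2608.18057.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990), 'Minimax risk over hyperrectangles, and implications', *Annals of Statistics* **18**(3), 1416–1437.

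Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: A Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Godambe, V. P. and Joshi, V. M. (1965), 'Admissibility and Bayes estimation in sampling finite populations. I', *Annals of Mathematical Statistics* **36**(6), 1707–1722.

Hahn, J. (1998), 'On the role of the propensity score in efficient semiparametric estimation of average treatment effects', *Econometrica* **66**(2), 315–331.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024), 'Balancing covariates in randomized experiments with the Gram–Schmidt walk design', *Journal of the American Statistical Association* **119**, 2934–2946.

Haussler, D. (1995), 'Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension', *Journal of Combinatorial Theory, Series A* **69**(2), 217–232.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994), 'Predicting $\{0,1\}$-functions on randomly drawn points', *Information and Computation* **115**(2), 248–292.

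Hull, P. (2026), 'Robust experimental design and estimation with bounded potential outcomes', arXiv:2608.09812.

Kallus, N. (2018), 'Optimal a priori balance in the design of controlled experiments', *Journal of the Royal Statistical Society, Series B* **80**(1), 85–112.

Kandiros, V., Harshaw, C. and Sävje, F. (2026), 'A design-based minimax theory for network experiments', arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026), 'Minimax designs and estimators for causal inference under network interference', arXiv:2611.08560.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Lovász, L., Spencer, J. and Vesztergombi, K. (1986), 'Discrepancy of set-systems and matrices', *European Journal of Combinatorics* **7**(2), 151–160.

Montanari, A. (2008), 'Estimating random variables from random sparse observations', *European Transactions on Telecommunications* **19**(4), 385–403.

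Raghavendra, P. and Tan, N. (2012), 'Approximating CSPs with global cardinality constraints using SDP hierarchies', *SODA*.

Rudelson, M. and Vershynin, R. (2007), 'Sampling from large matrices: An approach through geometric functional analysis', *Journal of the ACM* **54**(4), Article 21.

Spiess, J. (2025), 'Optimal estimation when researcher and social preferences are misaligned', *Econometrica* **93**.

Srebro, N., Sridharan, K. and Tewari, A. (2010), 'Smoothness, low noise and fast rates', *NeurIPS*.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026), 'Sharp minimax theory for randomized experiments', arXiv:2608.13822.

Szarek, S. J. (1976), 'On the best constants in the Khinchin inequality', *Studia Mathematica* **58**(2), 197–208.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016), 'High-dimensional regression adjustments in randomized experiments', *Proceedings of the National Academy of Sciences* **113**(45), 12673–12678.

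Wu, E. and Gagnon-Bartsch, J. A. (2018), 'The LOOP estimator: Adjusting for covariates in randomized experiments', *Evaluation Review* **42**(4), 458–488.
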